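# The Value of Extreme Values in Sparse Regression with Symmetric I.I.D. Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the extreme values of the features are worth for variable selection in high-dimensional linear regression. With Gaussian features, efficient methods recover $s$ nonzero coefficients out of $p$ from about $2s\log(p/s)$ observations. We study i.i.d. symmetric features satisfying Feller's tail condition, which allows rare large spikes and infinite means, as $s\to\infty$ and $s/p\to0$. For every $\eta>0$, one algorithm, which does not know the feature law, estimates any given $s$-sparse vector to within a constant multiple of the noise level from $(2+\eta)s\log(p/s)$ observations. If the features have tail index $\alpha<2$, it needs only $(\alpha+\eta)s\log(p/s)$. Its running time is nearly linear in the size of the data per digit of accuracy. When $s=p^{o(1)}$, we show that low-degree statistics cannot detect the signal from $(\alpha-\eta)s\log p$ observations under arbitrarily small Cauchy noise. Both directions follow from a criterion on the mutual information between the response and a single feature. The universal constant $2$ comes from the monotonicity of entropy.

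**MSC classes:** Primary 62J05; secondary 62G32, 94A17.

**Keywords:** linear regression, sparse modeling, extreme values, stable distributions, phase transitions.

## 1. Introduction

Regression data from neuroscience, finance and climate science often contain a few very large observations. Robust statistics treats these as contamination. Chang, Wang and Allen [5] argue that they can instead be the most informative part of the data. Their Extreme Lasso combines an $\ell_\gamma$ loss, $\gamma>2$, with an $\ell_1$ penalty, and in simulations where the features contain rare spikes it selects variables better than the Lasso. Their error bounds, however, do not show any gain from the spikes. This leaves a basic question open: do extreme values in the features reduce the number of observations needed for selection, and if so, by how much?

The natural benchmark is the Gaussian design. There, $\ell_1$ minimization recovers a given $s$-sparse vector once $n$ exceeds about $2s\log(p/s)$ [8], and the same phase transition holds for many designs with enough moments [3, 17]. For $s=p^{o(1)}$, Bandeira et al. [2] give low-degree evidence that no efficient, noise-tolerant method does better. Most work on heavy-tailed designs tries to keep the order of this benchmark. Lecué and Mendelson [13] show that about $\log p$ moments suffice for basis pursuit and that slightly fewer may not. Mendelson [16] shows that normalizing the columns does not remove the problem. Robust gradient methods work with a little more than two moments [19].

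A different line of work introduces heavy tails on purpose. Li and Zhang [14] use $\alpha$-stable measurements with $\alpha$ close to zero. They identify the zero coefficients from about $s\log p$ noiseless observations, and an idealized $\alpha\to0$ version of their decoder needs about $5s$. This is the closest earlier work that we know of. It does not determine the threshold at a fixed $\alpha$ or treat general feature laws.

In this paper, we answer the question for i.i.d. symmetric features under Feller's tail condition, in the sparse limit. No such law needs more than $(2+\eta)s\log(p/s)$ observations for efficient recovery, and a tail index $\alpha<2$ replaces the constant $2$ by $\alpha$. Cauchy features, for example, halve the Gaussian sample size, and the saving is unbounded as $\alpha\to0$. For $s=p^{o(1)}$ we prove a matching lower bound for low-degree tests. The underlying rule is that a feature can be found once its mutual information with the residual, summed over the sample, exceeds $\log(p/s)$.

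This rule is familiar from separate decoding in group testing [15, 18], where the channel is known. Here the coefficients are real numbers of unrelated sizes, and the law of the residual is unknown and changes during the fit. Our algorithm alternates screening and refitting, as in [9], with a rounding step that lets it reuse its data without losing a constant factor. Our lower bound uses the conditional low-degree method of [2, 6] and the notion of coordinate degree from [11, 12].

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Regression with Extreme Features

We observe
$$y_i=\mathbf x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n.$$
The vector $\beta^*\in\mathbb R^p$ is deterministic, with support $S$ of size at most $s$. The entries $x_{ij}$ are i.i.d. copies of a variable $x$ with law $P$. The errors are i.i.d. copies of a variable $\epsilon$, independent of the design. All limits are taken as $p\to\infty$, with
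$$s\to\infty,\qquad L:=\log(p/s)\to\infty.$$
Unless stated otherwise, $\beta^*$ and the laws of $x$ and $\epsilon$ may change with $p$.

**Assumption A.** The law $P$ is symmetric, and for a constant $K\ge1$,
$$\mathbb P(|x|\ge 1/K)\ge 1/K,\qquad u^2\,\mathbb P(|x|>u)\le K\,\mathbb E[x^2;|x|\le u]\quad\text{for all }u\ge K.$$

The second inequality is Feller's condition [10]. The assumption holds for every fixed nondegenerate symmetric law that has finite variance, or a regularly varying tail of index $\alpha\in(0,2)$. It also holds for Gaussian features with added spikes $\pm\tau\sqrt s$ occurring with probability $\lambda/s$, for fixed $\tau$ and $\lambda$.

Since $v^T\mathbf x$ may have no variance, we measure a vector $v$ through the function $\rho(u)=\log(1+u^2)$. Put
$$d(a)=\mathbb E\rho(ax),\qquad D(v)=\sum_j d(v_j),\qquad \|v\|_P=\inf\{t>0: D(v/t)\le1\}.$$
For a fixed law with finite variance, $\|v\|_P\asymp\|v\|_2$. If $\mathbb P(|x|>u)\asymp u^{-\alpha}$ with $\alpha<2$, then $\|v\|_P\asymp\|v\|_\alpha$.

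### 2.1. Screening with Many Losses

The best loss for comparing features depends on the unknown law of the residual, so we try a growing list of losses. Let $C_0^2$ be the space of $C^2$ functions that vanish at infinity together with their first two derivatives, with the $C^2$ norm. Let $\varphi_1,\varphi_2,\dots$ enumerate the compactly supported $C^2$ cubic splines with rational knots and coefficients, ordered so that $\varphi_l$ has $O(l)$ knots. This *dictionary* is dense in $C_0^2$.

---

**Algorithm 1: Multiscale Screening**

**Input:** the data, the sparsity bound $s$, a starting scale $t_0$, and a target accuracy $t_*\in(0,t_0]$.

**Initialize:** Put $M=\lfloor\frac14\log\min(s,L)\rfloor$. Use the first row to solve $\sum_j\min(a_s^2x_{1j}^2,1)=p/s$ for $a_s>0$, and put $\Delta=a_s/M$ and $\bar a=e^Ma_s$. From the other rows, set aside $M^2$ disjoint *blocks*, each made of $\lfloor n/M^3\rfloor$ disjoint pairs. The remaining rows form the *screening sample*. Put $T=t_0$ and $b=0$.

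**Repeat** the following epoch.

1. Set $t=T$. For $m=1,\dots,M^2$, put $r_i=(y_i-\mathbf x_i^Tb)/t$ and $t'=(1-1/M)t$, and do (a)–(c).

   (a) *Screen.* For each $l\le M$ and each $a\in\Delta\mathbb Z$ with $|a|\le3\bar a$, list the $3s$ indices $j$ with the largest values of $\sum_i\varphi_l(r_i-ax_{ij})$, summing over the screening sample. Let $A$ be the union of these lists and the support of $b$.

   (b) *Fit.* For each $j\le p$, let $\mathcal Z_j$ consist of the points of $t'\Delta\mathbb Z$ nearest to $b_j\pm t\Delta(1+1/M)^l$, for the integers $l\ge0$ with $\Delta(1+1/M)^l\le M$. Add $0$ to $\mathcal Z_j$ if $|b_j|\le Mt$. Let $\hat z_j$ minimize over $z\in\mathcal Z_j$ the sum
   $$\sum_{(i,i')\in\text{block }m}\rho\Big(r_i-r_{i'}-\frac{z-b_j}{t}(x_{ij}-x_{i'j})\Big).$$

   (c) *Update.* Set $b_j=\hat z_j$ if $j\in A$ or $|\hat z_j|\ge\bar at$, and set $b_j=0$ otherwise. Set $t=t'$. If $t<t_*$, **return** $\hat\beta=b$.

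2. Halve $T$, and round each coordinate of $b$ to the nearest point of $T\Delta\mathbb Z$.

---

Each epoch gains a factor of about $e^M$ in accuracy and then keeps only a factor of $2$. The rounding erases almost all dependence of $b$ on the blocks, so that they can be used again. The algorithm is given neither $K$ nor the laws of the features and errors.

## 3. Theoretical Results

We first identify the information carried by one feature. We then show that it governs both the success of Algorithm 1 and the failure of low-degree tests. Finally, we evaluate it. Assumption A is in force throughout. We write $Z$ for a standard Cauchy variable independent of everything else, $I(\cdot\,;\cdot)$ for mutual information in nats, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm.

### 3.1. Information in a Single Feature

**Definition 3.1 (Marginal Information).** For $\kappa>0$ and $h\ne0$,
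$$\mathcal I_\kappa(h,\epsilon)=\max_j I\big(x_j;\ h^T\mathbf x+\epsilon+\kappa\|h\|_PZ\big).$$

The Cauchy term removes information that is stored only in the low-order digits of the response. Our first lemma takes the place of the usual moment bounds.

**Lemma 3.1 (Scale and Tail Bounds).** *There is $\delta=\delta(K)\in(0,1]$ such that the following hold for $0<\lambda\le1\le u$, where $R_v=\max(1,\|v\|_\infty)$. The constants depend only on $K$, and in (iv) also on $\varphi$.*

*(i) $d(a)\ge K^{-1}\rho(a/K)$ for all $a$. Also $d(a)\asymp\mathbb E\min(a^2x^2,1)$ for $|a|\le1$, and $d(a)\asymp\mathbb E[a^2x^2;|ax|\le1]$ for $|a|\le1/K$.*

*(ii) $\lambda^2D(v)\le D(\lambda v)\le R_v^2\lambda^\delta D(v)$, and $D(v+v')\le2D(v)+2D(v')$.*

*(iii) $\mathbb E\rho(v^T\mathbf x)\le D(v)$, and $\mathbb P(|v^T\mathbf x|>u)\le2R_v^2u^{-\delta}D(v)$.*

*(iv) If $\varphi=\rho$ or $\varphi\in C_0^2$, then*
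$$\Big\|\sup_{r\in\mathbb R}\Big|\sum_j\{\varphi(r-v_jx_j)-\varphi(r)\}\Big|\Big\|_{\psi_1}\le CR_v^2\{1+D(v)\}.$$
*This also holds with $\mathbf x$ replaced by the difference of two independent copies.*

For a density $g$ and a function $\varphi\in C_0^2$, define
$$k_g(u)=\int g(y)\log\frac{g(y)}{g(y+u)}\,dy,\qquad \Lambda_{\varphi,a}(x,y)=\varphi(y-ax)-\log\mathbb E\,e^{\varphi(y-ax')},$$
where $x'\sim P$. The last term is the same for every feature. Step (a) therefore ranks the features by $\sum_i\Lambda_{\varphi_l,a}(x_{ij},r_i)$ without needing to know $P$.

**Lemma 3.2 (Information in a Single Feature).** *Let $V_p$ be independent of $x$ and converge in law to $V$, and let $\kappa_p\to\kappa>0$. Let $g$ be the density of $V+\kappa Z$, and put $\iota(a)=\mathbb Ek_g(ax)$. Then $\iota(a)\asymp d(a)$ for $|a|\le1$. For nonzero sequences $a$ and $a'$:*

*(i) If $a\to0$, then $I(x;V_p+ax+\kappa_pZ)=(1+o(1))\,\iota(a)$.*

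*(ii) For each $\xi>0$ there is a dictionary function $\varphi$, depending only on $\xi,\kappa,K$ and the law of $V$, such that if $a\to0$ and $a'/a\to1$, then eventually*
$$\mathbb E\Lambda_{\varphi,a'}(x,V_p+ax)\ge(1-\xi)\,\iota(a).$$

*(iii) If $|a|$ stays bounded away from zero, so does $I(x;V_p+ax+\kappa_pZ)$.*

Thus an observation in which a feature moves the response by $u$ is worth $k_g(u)$ nats of evidence for that feature. Some loss in the dictionary collects almost all of this evidence.

### 3.2. Consistency and Its Converse

In all statements about Algorithm 1, we assume that $\|\beta^*\|_P\le t_0$ and $\log(t_0/t_*)\le e^s$.

**Theorem 3.1 (Consistency Above the Threshold).** *Suppose that $n\asymp sL$ and that $\epsilon/t_*$ is bounded in probability. Suppose there are constants $\kappa>0$ and $\eta\in(0,1)$ such that, for large $p$,*
$$n\,\mathcal I_\kappa(h,\epsilon)\ge(1+\eta)L\quad\text{for every $s$-sparse $h$ with }\|h\|_P\ge(1-\eta)t_*.\tag{3.1}$$
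*Then, with probability tending to one:*

*(i) Algorithm 1 uses $O\big(np\log^2p\,\{1+\log(t_0/t_*)\}\big)$ real operations.*

*(ii) $\|\hat\beta-\beta^*\|_P\le t_*$ and $\|\hat\beta-\beta^*\|_\infty=o(t_*)$.*

*(iii) If $\min_{j\in S}|\beta_j^*|\ge t_*$, then thresholding $\hat\beta$ at $t_*/2$ recovers the support and signs of $\beta^*$.*

For the converse, say that a statistic has *column degree* at most $q$ if it is a finite sum of terms, each depending on $\mathbf y$ and on at most $q$ columns of the design. The terms must be square integrable under the null law below, but are otherwise arbitrary. This class replaces polynomials of degree $q$, which need not be integrable here.

**Theorem 3.2 (Low-Degree Failure Below the Threshold).** *Suppose that $\log s=o(\log p)$, that $n\asymp s\log p$, and that $\epsilon$ is bounded in probability. Fix $\kappa>0$ and $\eta\in(0,1)$, and let $h$ be $s$-sparse with $\|h\|_P=1$ and*
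$$n\,\mathcal I_\kappa(h,\epsilon)\le(1-\eta)\log p.$$
*Under $\mathbb P$, let $\beta^*$ be a uniformly random permutation of $h$, and let the errors have the law of $\epsilon+\kappa Z$. Under $\mathbb Q$, let the design and the response be independent, with the same marginal laws as under $\mathbb P$. If $q=o(s)$, then uniformly over statistics $f$ of column degree at most $q$ with finite variances,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb P}f}+\sqrt{\operatorname{Var}_{\mathbb Q}f}\Big).$$

In this regime $L\sim\log p$, so the two theorems involve the same quantity with the same constant. Theorem 3.2 is the usual low-degree form of evidence for computational hardness. It is not a statement about all polynomial-time algorithms.

### 3.3. The Effect of Extreme Values

To bound the marginal information for all feature laws at once, we use the following result. Here $\mathcal H$ denotes differential entropy.

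**Lemma 3.3 (Monotonicity of Entropy [1]).** *If $X_1,\dots,X_N$ are independent square-integrable variables with densities and $Y$ is their sum, then*
$$(N-1)\,e^{2\mathcal H(Y)}\ge\sum_{j=1}^Ne^{2\mathcal H(Y-X_j)}.$$

When these entropies are finite, $I(X_j;Y)=\mathcal H(Y)-\mathcal H(Y-X_j)$. The lemma then reads $\sum_j\{1-e^{-2I(X_j;Y)}\}\ge1$, and so
$$\sum_jI(X_j;Y)\ge\tfrac12.\tag{3.2}$$

Say that $P$ has *index* $\alpha\in(0,2]$ if it is a fixed symmetric law in the domain of attraction of an $\alpha$-stable law. For $\alpha<2$, this means that $\mathbb P(|x|>u)$ is regularly varying with exponent $-\alpha$. Nondegenerate symmetric laws with finite variance have index $2$. Let $S_w$ have characteristic function $\exp\{-w|\omega|^\alpha/(2\Gamma(\alpha))\}$.

**Lemma 3.4 (Evaluating the Information).** *Let $h$ be $s$-sparse with $\|h\|_P=1$.*

*(i) If $\epsilon\to0$ in probability and $\kappa=2^{-N}$ for a fixed integer $N\ge1$, then $\liminf s\,\mathcal I_\kappa(h,\epsilon)\ge\frac12-C/N$, where $C$ depends only on $K$.*

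*(ii) If $P$ has index $\alpha$ and $\epsilon$ converges in law to $S_w$ with $w\ge0$, then $\liminf s\,\mathcal I_\kappa(h,\epsilon)\ge J_\alpha(\kappa,w)$, for a number satisfying*
$$J_\alpha(\kappa,w)\le\frac1{\alpha(1+w)}=\lim_{\kappa\to0}J_\alpha(\kappa,w).$$
*If $h$ has $s$ equal nonzero entries, then $s\,\mathcal I_\kappa(h,\epsilon)\to J_\alpha(\kappa,w)$.*

Our two main results follow. In both, $\epsilon=\sigma\epsilon_0$, where $\sigma\ge0$ and $\epsilon_0$ has an arbitrary fixed law.

**Theorem 3.3 (The Gaussian Sample Size Always Suffices).** *For every $\eta>0$ there is a constant $C$, depending only on $\eta$, $K$ and the law of $\epsilon_0$, with the following property. If $P$ satisfies Assumption A, $t_*\ge C\sigma$, and*
$$n=\lceil(2+\eta)\,s\log(p/s)\rceil,$$
*then the conclusions of Theorem 3.1 hold.*

**Theorem 3.4 (The Tail Index Sets the Threshold).** *Let $P$ have index $\alpha\in(0,2]$, and let $0<\eta<\alpha$.*

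*(i) There is a constant $C$, depending only on $\eta$, $P$ and the law of $\epsilon_0$, such that the conclusions of Theorem 3.1 hold when $t_*\ge C\sigma$ and*
$$n=\lceil(\alpha+\eta)\,s\log(p/s)\rceil.$$

*(ii) Suppose that $\log s=o(\log p)$ and $n=\lfloor(\alpha-\eta)\,s\log p\rfloor$. Let $h$ have $s$ equal nonzero entries and $\|h\|_P=1$, and let the errors have the law of $\kappa Z$ for any fixed $\kappa>0$. Then the conclusion of Theorem 3.2 holds.*

When the noise is stable too, the error bound becomes explicit.

**Corollary 1 (Noise Sensitivity).** *Let $x$ and $\epsilon/\sigma$ both have characteristic function $e^{-|\omega|^\alpha}$, with $\sigma>0$ and $\alpha\in(0,2]$ fixed. Suppose that $\alpha s\log(p/s)/n\to\theta\in(0,1)$. Fix $r>0$ with*
$$r^\alpha>\sigma^\alpha\,\frac{\theta}{1-\theta},$$
*and take $t_*=(2\Gamma(\alpha))^{1/\alpha}r$. Then $\|\hat\beta-\beta^*\|_\alpha\le(1+o(1))\,r$ with probability tending to one.*

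For $\alpha=2$, this is the sparse limit of the noise sensitivity of the Lasso found by Donoho, Maleki and Montanari [7].

## 4. Discussion

Our results support the premise of [5] that extreme values are a resource, and they measure it. For a fixed symmetric feature law with finite variance, the constant is $2$, however large the higher moments are. For tail index $\alpha<2$, it is $\alpha$. The gain is obtained here with bounded screening losses, and does not require a loss that grows quickly in the residual.

Several limits remain. We require independent, identically distributed, symmetric features satisfying Feller's condition, and an upper bound on the sparsity. The guarantees hold for each given $\beta^*$, and not for all $\beta^*$ simultaneously. The lower bound concerns detection by low-degree statistics and needs $s=p^{o(1)}$. Finally, the parameter $M$ grows very slowly, so Algorithm 1 establishes an asymptotic threshold and is not proposed as a practical procedure. Designs whose extremes occur together across features are a natural next case.

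## Appendix A: Proofs for Section 3

Constants $c,C>0$ do not depend on $p$ and may change from line to line. Inequalities involving $p$ are claimed for large $p$.

### A.1. Lemma 3.1

We use the identity
$$\rho(u)=2\int_0^\infty(1-\cos\omega u)\,e^{-\omega}\,\frac{d\omega}\omega.\tag{A.1}$$
It gives $\rho(u+u')\le2\rho(u)+2\rho(u')$. Concavity of the logarithm gives $\rho(\lambda u)\ge\lambda^2\rho(u)$.

Let $d_0(a)=\mathbb E\min(a^2x^2,1)$. For $0<a\le1/K$, Assumption A gives
$$d_0(a)\le(1+K)\,\mathbb E[a^2x^2;|ax|\le1],$$
and the right side equals $\frac{1+K}2ad_0'(a)$ almost everywhere. Integrating, for $0<a\le1$,
$$\mathbb P(|ax|>u)\le d_0(a/u)\le K^2u^{-2/(1+K)}d_0(a).$$
Hence $d\asymp d_0$ on $[0,1]$. This proves (i), whose first claim is immediate from Assumption A.

For $0<a\le1$, we have $ad'(a)=2\mathbb E[a^2x^2/(1+a^2x^2)]\ge d_0(a)\ge\delta d(a)$. So $d(\lambda a)\le\lambda^\delta d(a)$. Applying this to $v/R_v$ gives the upper bound on $D(\lambda v)$ in (ii). The rest of (ii) follows from the two inequalities for $\rho$.

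Real numbers $\chi_j\in[-1,1]$ satisfy $1-\prod_j\chi_j\le\sum_j(1-\chi_j)$. Applied to characteristic functions in (A.1), this gives $\mathbb E\rho(v^T\mathbf x)\le D(v)$. Markov's inequality for $\rho(v^T\mathbf x/u)$ completes (iii).

For (iv), write $\bar u=u\mathbf 1\{|u|\le1\}$. For all $r$ and $u$, we have $|\varphi(r-u)-\varphi(r)+\varphi'(r)\bar u|\le C\rho(u)$. The supremum in (iv) is therefore at most
$$C\Big|\sum_j\overline{v_jx_j}\Big|+CR_v^2\sum_j\rho(v_jx_j/R_v).$$
By symmetry, $\mathbb E\exp(\pm\overline{ax})\le1+Cd(a)$. By (iii), $\mathbb E\exp\{\delta\rho(ax)/4\}\le1+Cd(a)$ for $|a|\le1$. Independence now shows that both sums have $\psi_1$ norm at most $C\{1+D(v)\}$. The same proof applies to $x-x'$, which is symmetric and satisfies $\rho(a(x-x'))\le2\rho(ax)+2\rho(ax')$. $\square$

### A.2. Lemma 3.2

We repeatedly use the following fact, which holds uniformly over laws satisfying Assumption A.

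$(*)$ *If $f_m\in C^2$, $f_m(0)=0$, $|f_m(u)|\le C\log(2+|u|)$, and $f_m''\to0$ locally uniformly, then $\sup_{0<|a|\le1}|\mathbb Ef_m(ax)|/d(a)\to0$.*

Indeed, on $\{|ax|\le u\}$ the linear Taylor term has mean zero and the remainder contributes $o(d(a))$. By Lemma 3.1(iii), the complement contributes at most $Cu^{-\delta/2}d(a)$.

The density $g$ inherits from the Cauchy kernel the bounds
$$|g'|+|g''|\le C_\kappa\,g,\qquad g(y+u)\le(1+|u|/\kappa)^2g(y).\tag{A.2}$$
Thus $k_g(0)=k_g'(0)=0$ and $k_g\le C\rho$. Moreover, $k_g$ is positive away from zero, $k_g''(0)=\int g'^2/g>0$, and $\liminf_{|u|\to\infty}k_g(u)>0$ by Pinsker's inequality. So $k_g(u)\ge c\min(u^2,1)$, and $\iota\asymp d$ on $[-1,1]$.

*Upper bound in (i).* The density $g_p$ of $V_p+\kappa_pZ$ satisfies bounds of the form (A.2) uniformly in $p$. It converges to $g$ in $L^1$, and locally uniformly with two derivatives. Hence $k_{g_p}''(u)=-\int g_p(y)(\log g_p)''(y+u)\,dy$ converges to $k_g''(u)$ locally uniformly. Using $g_p$ as a reference density for the output, and then $(*)$,
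$$I(x;V_p+ax+\kappa_pZ)\le\mathbb Ek_{g_p}(ax)=\iota(a)+o(d(a)).$$

*Lower bounds.* Let $\Phi(z)=1-z-e^z$. For $\varphi\in C_0^2$, put
$$F_{\varphi,V}(u)=\mathbb E\,\Phi\big(\varphi(V+u)-\varphi(V)\big).$$
Write $Y_p=V_p+ax$ and $\lambda=a'/a$. The inequality $\log z\le z-1$ and the symmetry of $x$ give $\mathbb E\Lambda_{\varphi,a'}(x,Y_p)\ge\mathbb Ef_p(ax)$, where $f_p$ is the deterministic function
$$f_p(u)=\mathbb E\big[\varphi(V_p+(1-\lambda)u)-\varphi(V_p+u)+1-e^{\varphi(Y_p+\lambda u)-\varphi(Y_p)}\big].$$
Both $V_p$ and $Y_p$ converge in law to $V$, and $\lambda\to1$. So $(*)$ applies to $f_p-F_{\varphi,V}$, and
$$\mathbb E\Lambda_{\varphi,a'}(x,V_p+ax)\ge\mathbb EF_{\varphi,V}(ax)-o(d(a)).\tag{A.3}$$

Now let $W=V+\kappa Z$ and $\varphi^\zeta=\log(1+g/\zeta)\in C_0^2$, for $\zeta>0$. Then
$$F_{\varphi^\zeta,W}(u)=\mathbb E[\varphi^\zeta(W)-\varphi^\zeta(W+u)]+\int\frac{\zeta}{g(y)+\zeta}\{g(y+u)-g(y)\}\,dy.$$
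By (A.2) and dominated convergence, $(*)$ applies to $F_{\varphi^\zeta,W}-k_g$ as $\zeta\to0$. We can therefore fix $\zeta$ so that
$$\mathbb EF_{\varphi^\zeta,W}(ax)\ge(1-\xi/3)\,\iota(a)\qquad\text{for all }|a|\le1.$$

Since $\mathbb E\exp\Lambda_{\varphi,a}(x,y)=1$ for every fixed $y$, the Donsker–Varadhan inequality gives $I(x;Y)\ge\mathbb E\Lambda_{\varphi,a}(x,Y)$ for any $Y$. Apply (A.3) with $\varphi^\zeta$, and with $V_p+\kappa_pZ$ in place of $V_p$. As $\xi$ is arbitrary, this completes (i).

For (ii), put $\tilde\varphi(y)=\mathbb E\varphi^\zeta(y+\kappa Z)$, which lies in $C_0^2$. Since $\Phi$ is concave, $F_{\tilde\varphi,V}\ge F_{\varphi^\zeta,W}$. By density and $(*)$, some dictionary function $\varphi$ satisfies $\mathbb EF_{\varphi,V}(ax)\ge(1-\xi/2)\iota(a)$ for all $|a|\le1$. Now apply (A.3).

For (iii), let $U=ax$, $W_p=V_p+\kappa_pZ$ and $Y=W_p+U$, and write $\chi$ for characteristic functions. The mean of $e^{i\omega(Y-U)}$ is $\chi_{W_p}(\omega)$ under the joint law of $(U,Y)$. Under the product of the marginals, it is $\chi_{W_p}(\omega)\chi_U(\omega)^2$. By tightness, $|\chi_{W_p}|\ge1/2$ on a fixed interval $[0,\omega_0]$. The average of $1-\chi_U^2$ over this interval is at least $c\,\mathbb E\min(a^2(x-x')^2,1)$, which is bounded away from zero. Pinsker's inequality finishes the proof. $\square$

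### A.3. Theorem 3.1

**Step 1: Calibration and counting.** Apply Chebyshev's inequality to $p^{-1}\sum_j\min(a^2x_{1j}^2,1)$ at the two points where $d_0(a)=2^{\pm1}/s$. Its relative variance is $O(s/p)$. So, with probability tending to one, $a_s$ exists and $d(a_s)\asymp1/s$. From now on we condition on such a value. Lemma 3.1 gives
$$cs^{-1/\delta}\le a_s\le Cs^{-1/2},\qquad\bar a\to0,\qquad d(\bar a)\ge\frac{ce^{\delta M}}s,\qquad\frac c{M^2s}\le d(\Delta/2)\le d(2\Delta)\le\frac{C}{M^\delta s}.\tag{A.4}$$
Also $|A|\le se^{2M}\le s\sqrt L$ and $|\mathcal Z_j|=O(M\log s)$. The algorithm visits a deterministic list of at most $M^2\{1+\log_2(t_0/t_*)\}$ scales, so claim (i) follows.

Fix a set $G$ of at most $N$ coordinates, where $N\ge s$, and a number $t'\in[t/2,t]$. We claim that
$$\#\big\{z\in(t'\Delta\mathbb Z)^G:\ e=(z-\beta_G^*)/t\text{ has }\|e\|_\infty\le3M,\ D(e)\le M\big\}\le e^{M^4N}.\tag{A.5}$$
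If $a_s\le|e_j|\le3M$, then $d(e_j)\ge d(\min(|e_j|,1))\ge c|e_j/a_s|^\delta/(Ms)$. Hence $\sum_j|2e_j/\Delta|^\delta\le CM^3N$. For any real $c_j$, the number of integer vectors with $\sum_j|m_j-c_j|^\delta\le Q$ is at most
$$e^Q\prod_j\sum_{m\in\mathbb Z}e^{-|m-c_j|^\delta}\le e^{Q+CN}.$$
This proves (A.5).

A *state* is a pair $(t,b)$, where $t\ge t_*$ is on the list of scales and $b\in t\Delta\mathbb Z^p$. For a state, write $h=(\beta^*-b)/t$. Call the state *admissible* if $D(h)\le1$ and $b$ has at most $s/M$ nonzero entries outside $S$. Call an admissible state *fresh* if it has at most $se^{-\delta M/2}$ such entries. Admissible states have $\|h\|_\infty\le C$, by Lemma 3.1(i).

For $1\le m\le p$, there are at most $(ep/m)^m$ subsets of $\{1,\dots,p\}$ of size at most $m$. Combining this with (A.5), $L\ge e^{4M}$ and $\log(t_0/t_*)\le e^s$ gives
$$\#\{\text{admissible states}\}\le e^{o(sL)},\qquad\#\{\text{fresh states}\}\le e^{o(sL/M^{18})}.\tag{A.6}$$

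**Step 2: Screening.** We show that there is $c_0>0$ such that, with probability tending to one, every admissible state satisfies
$$\sum_{j\in S\setminus A:\ |h_j|\le2\bar a}d(h_j)\le1-c_0.\tag{A.7}$$
By (A.6) and a union bound over subsets of $S$, it suffices to find $c_0$ with the following property: for each admissible state and each fixed $B\subset S$ with $\|h_B\|_\infty\le2\bar a$ and $D(h_B)>1-c_0$, we have $\mathbb P(A\cap B=\emptyset)\le e^{-c_0sL}$.

Suppose there is no such $c_0$. Then along a subsequence there are admissible states and such sets $B$ with
$$D(h_B)\to1,\qquad\mathbb P(A\cap B=\emptyset)\ge e^{-o(sL)}.\tag{A.8}$$
The residual $r=h^T\mathbf x+\epsilon/t$ is tight, so we may assume that it converges in law to some $V$. By Lemma 3.1(iii), deleting any set of coordinates on which $D\to0$ does not change this limit. Let $\iota$ be as in Lemma 3.2, and put
$$B'=\{j\in B:\ n\,\iota(h_j)\ge(1+\eta/2)L\}.$$

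We claim that $D(h_{B'})$ stays bounded away from zero. Otherwise, along a further subsequence, $h'=h_{B\setminus B'}$ has $D(h')\to1$ and $D(h-h')\to0$. Since $\|h'\|_\infty\to0$, Lemma 3.1(ii) gives $\|h'\|_P\to1$. Lemma 3.2(i), applied to the maximizing coordinate, then gives
$$n\,\mathcal I_\kappa(th',\epsilon)\le(1+\eta/2+o(1))L.$$
This contradicts (3.1), and the claim follows.

For $j\in B'$, we have $d(h_j)\ge c/s$, and hence $|h_j|\ge ca_s$. Let $v_j$ be the multiple of $\Delta$ nearest to $h_j$. Then $v_j/h_j\to1$ uniformly, and $|v_j|\le3\bar a$. Take $\varphi$ from Lemma 3.2(ii), with $\xi$ small in terms of $\eta$. It is eventually among the first $M$ dictionary functions. Put
$$\Lambda_j(a)=\sum_i\Lambda_{\varphi,a}(x_{ij},r_i),\qquad u_0=(1+\eta/4)L,$$
where the sum is over the $(1-o(1))n$ screening rows. Then
$$\sum_{j\in B'}\{\mathbb E\Lambda_j(v_j)-u_0\}\ge\Big(1-\xi-o(1)-\frac{1+\eta/4}{1+\eta/2}\Big)\,n\sum_{j\in B'}\iota(h_j)\ge cn.$$
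By symmetry, $\log\mathbb Ee^{\varphi(y-ax')-\varphi(y)}=O(d(a))$ uniformly in $y$. Lemma 3.1(iv) then shows that the contribution of one row to $\sum_{j\in B'}\Lambda_j(v_j)$ has bounded $\psi_1$ norm. By Bernstein's inequality, with probability at least $1-e^{-cn}$, some $j\in B'$ has $\Lambda_j(v_j)\ge u_0$.

For $j$ outside $S\cup\operatorname{supp}(b)$, the variables $e^{\Lambda_j(a)}$ are independent with mean one, conditionally on the residuals. For fixed $a$, the probability that $s$ of these indices have $\Lambda_j(a)\ge u_0$ is therefore at most $\binom pse^{-su_0}\le e^{s-\eta sL/4}$. There are $O(Me^M)$ values of $a$, and $|S\cup\operatorname{supp}(b)|\le2s$. So, with probability at least $1-e^{-csL}$, fewer than $3s$ indices in total reach $u_0$ for each $a$, and all of them enter $A$. Thus $\mathbb P(A\cap B=\emptyset)\le e^{-csL}$. This contradicts (A.8) and proves (A.7).

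**Step 3: Fitting.** Fix an admissible state and a set $A$ with $|A|\le s\sqrt L$, and run step (b) on an independent block. Put $e_j=(\hat z_j-\beta_j^*)/t$. Let $F$ be the set of $j\notin S$ with $j\in A$ or $|\hat z_j|\ge\bar at$. We show that, with probability at least $1-e^{-sL/M^{18}}$,
$$D(e_S)\le M^{-\delta/2},\qquad D(e_F)\le M^{-4}.\tag{A.9}$$

Use tildes for differences within a pair, and put $W_j=\tilde r-h_j\tilde x_j$, which is independent of $\tilde x_j$. Its characteristic function is nonnegative. By tightness, it is at least $1/2$ on an interval $[0,\omega_0]$ that does not depend on $j$ or on the state. By (A.1),
$$\mathbb E[\rho(W_j+a\tilde x_j)-\rho(W_j)]=2\int_0^\infty\chi_{W_j}(\omega)\,\mathbb E\{1-\cos(\omega a\tilde x_j)\}\,e^{-\omega}\,\frac{d\omega}\omega.$$
We have $\int_0^{\omega_0}(1-\cos\omega u)\,d\omega/\omega\asymp\rho(u)$, and by symmetry $d(a)/2\le\mathbb E\rho(a\tilde x_j)\le2d(a)$. Therefore
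$$cd(a)\le\mathbb E[\rho(W_j+a\tilde x_j)-\rho(W_j)]\le2d(a)\qquad\text{for all }a.\tag{A.10}$$

Choose reference points $z_j^\circ\in\mathcal Z_j$, with errors $e_j^\circ=(z_j^\circ-\beta_j^*)/t$. For $j\notin S$, take $z_j^\circ=0$, so that $e_j^\circ=0$. For $j\in S$, we can arrange $|e_j^\circ|\le2\Delta+|h_j|/M$. Then $D(e^\circ)\le CM^{-\delta}$.

If one of the bounds in (A.9) fails, take a minimal subset $G$ of $S$, or of $F$, on which it already fails. We have $\|e\|_\infty\le3M$, so minimality gives $D(e_G)\le1+d(3M)\le C\log M$. By (A.4), $G$ has at most $Cse^{-\delta M}$ elements outside $A\cup S$. By (A.5), the number of possible values of $(G,\hat z_G)$ is at most
$$\exp\big(CM^4s\sqrt L+Cse^{-\delta M}L\big)=\exp\{o(sL/M^{17})\}.$$

Fix one such value, with its corresponding vector $e_G$, and consider for one pair of rows
$$\Xi=\sum_{j\in G}\big\{\rho(\tilde r-(h_j+e_j)\tilde x_j)-\rho(\tilde r-(h_j+e_j^\circ)\tilde x_j)\big\}.$$
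In either case, (A.10) gives $\mathbb E\Xi\ge cD(e_G)-2D(e_G^\circ)\ge cM^{-4}$. Lemma 3.1(iv) gives $\|\Xi\|_{\psi_1}\le M^3$. If the minimizers take the fixed values, then the sum of $\Xi$ over the block is at most zero. By Bernstein's inequality, this has probability at most $\exp(-cn/M^{17})$. A union bound proves (A.9).

**Step 4: Iteration.** Suppose that (A.7) and (A.9) hold at an admissible state, and let $b'$ be the updated vector. A coordinate $j\in S$ whose fit is discarded in (c) lies outside $A$, so $b_j=0$ and its scaled error remains $h_j$. Either $|h_j|\le2\bar a$, and it is counted in (A.7), or $|h_j|\le2|e_j|$. Hence
$$D\big((\beta^*-b')/t\big)\le1-c_0+4M^{-\delta/2}+M^{-4},\qquad\|\beta^*-b'\|_\infty=o(t).$$
By Lemma 3.1(ii), $D((\beta^*-b')/t')\le1$. By (A.4) and (A.9), $b'$ has at most $Cs/M^2$ nonzero entries outside $S$. So either the algorithm stops and (ii) holds, or the next state is admissible.

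Condition on a screening sample for which (A.7) holds at all admissible states. Run an epoch from a fixed fresh state. The state and the set $A$ used with block $m$ depend only on the earlier blocks. So Step 3 applies to each block in turn, and the epoch fails with probability at most $M^2e^{-sL/M^{18}}$. By (A.6), with probability tending to one, the epochs started from *all* fresh states succeed.

It remains to check that every epoch starts from a fresh state. This is true of $(t_0,0)$. A successful complete epoch started at scale $T$ ends with $\|\beta^*-b\|_P\le e^{-M}T$. So $v=(\beta^*-b)/(T/2)$ has $D(v)\le Ce^{-\delta M}$. Rounding changes each $v_j$ by at most $\Delta/2$, and at most doubles $|v_j|$ outside $S$. The rounded error therefore has $D=o(1)$. A coordinate outside $S$ survives the rounding only if $|v_j|\ge\Delta/2$. By (A.4), at most $CM^2e^{-\delta M}s\le se^{-\delta M/2}$ of them do. The new state is fresh. This proves (ii), and (iii) follows from the bound on $\|\hat\beta-\beta^*\|_\infty$. $\square$

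### A.4. Theorem 3.2

Passing to subsequences, we may assume that $h^T\mathbf x+\epsilon$ converges in law. Since $\mathcal I_\kappa(h,\epsilon)=O(1/s)$, Lemma 3.2(iii) gives $\|h\|_\infty\to0$. Lemma 3.2(i) then gives $d(h_j)\le C/s$ for all $j$.

Fix the permutation, with support $S$, and take $B\subset S$ with $1\le|B|\le q$. Let $U=\sum_{j\in B}\beta_j^*x_j$ and $D_B=D(\beta_B^*)\le C|B|/s=o(1)$. Let $g_B$ be the density of $y-U$ and $g_0$ the density of $y$. The log likelihood ratio of $(\mathbf x_B,y)$ for one row is
$$\ell_B=\log\{g_B(y-U)/g_0(y)\}.$$
Deleting coordinates in $B$ does not change the limit law of the response. So the chain rule and Lemma 3.2(i) give, uniformly in $B$,
$$\mathbb E\ell_B=I(\mathbf x_B;y)\le(1+o(1))\,|B|\,\mathcal I_\kappa(h,\epsilon).$$

By (A.2) and the symmetry of $U$, we have $g_0(z)=\mathbb Eg_B(z-U)\ge(1-CD_B)\,g_B(z)$ for all $z$. Hence $\ell_B\le2\log(1+|U|/\kappa)+CD_B$. For $0<\vartheta\le\delta/4$, Lemma 3.1(iii) gives $\mathbb E[\ell_B^2e^{\vartheta\ell_B};\ell_B>0]\le CD_B$. Also
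$$\mathbb E[\ell_B^2;\ell_B\le0]\le2\mathbb E[e^{-\ell_B}-1+\ell_B]=2\mathbb E\ell_B.$$
Consequently, $\log\mathbb Ee^{\vartheta\ell_B}\le\vartheta\,\mathbb E\ell_B+C\vartheta^2|B|/s$.

Let $\mathcal L_B$ be the product of $e^{\ell_B}$ over the $n$ rows. For a small fixed $\vartheta$, Markov's inequality gives
$$\mathbb P\big(\mathcal L_B>p^{(1-\eta/2)|B|}\big)\le p^{-\vartheta\eta|B|/4}.$$
There are at most $s^m$ sets $B$ of size $m$, and $s=p^{o(1)}$. So the event $\mathcal E$ that $\mathcal L_B\le p^{(1-\eta/2)|B|}$ for all such $B$ has probability tending to one.

Let $\tilde{\mathcal L}$ be the density, with respect to $\mathbb Q$, of the measure $\mathbb P(\{\text{data}\in\cdot\}\cap\mathcal E)$. It is the average over permutations of $\mathcal L_S\mathbf 1_{\mathcal E}$, where $\mathcal L_S$ is the full likelihood ratio. Under $\mathbb Q$, take the Hoeffding decomposition in the columns, conditionally on $\mathbf y$. Write $\Pi_B$ for the component indexed by a set $B$ of columns.

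For a fixed permutation, $\Pi_B(\mathcal L_S\mathbf 1_{\mathcal E})=0$ unless $B\subset S$. If $B\subset S$ and $1\le|B|\le q$, then the conditional expectation of $\mathcal L_S\mathbf 1_{\mathcal E}$ given $\mathbf y$ and the columns in $B$ is at most $\min(\mathcal L_B,p^{(1-\eta/2)|B|})$. Since $\mathbb E_{\mathbb Q}\mathcal L_B=1$,
$$\|\Pi_B(\mathcal L_S\mathbf 1_{\mathcal E})\|_{L^2(\mathbb Q)}^2\le p^{(1-\eta/2)|B|}.$$
A fixed $B$ lies in the random support with probability at most $(s/p)^{|B|}$. Therefore
$$\sum_{1\le|B|\le q}\|\Pi_B\tilde{\mathcal L}\|_{L^2(\mathbb Q)}^2\le\sum_{m\ge1}p^m(s/p)^{2m}p^{(1-\eta/2)m}=\sum_{m\ge1}(s^2p^{-\eta/2})^m\to0.$$
The remaining component, $\Pi_\emptyset\tilde{\mathcal L}=\mathbb P(\mathcal E\mid\mathbf y)$, tends to $1$ in $L^2(\mathbb Q)$.

Center $f$ so that $\mathbb E_{\mathbb Q}f=0$. It has no components with $|B|>q$, so
$$|\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal E}]|=|\mathbb E_{\mathbb Q}[f(\tilde{\mathcal L}-1)]|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$
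Finally, $|\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal E}]-\mathbb P(\mathcal E)\mathbb E_{\mathbb P}f|\le\{\mathbb P(\mathcal E^c)\operatorname{Var}_{\mathbb P}f\}^{1/2}$ by Cauchy–Schwarz. These two bounds prove the theorem. $\square$

### A.5. Lemma 3.4

We argue along subsequences on which $h^T\mathbf x$ converges in law. If $\|h\|_\infty$ stays bounded away from zero, then $s\,\mathcal I_\kappa(h,\epsilon)\to\infty$ by Lemma 3.2(iii). So assume that $\|h\|_\infty\to0$. We use the standard fact that entropy converges along densities that converge in $L^1$, are uniformly bounded, and have a uniformly bounded moment of some positive order.

(i) By Lemma 3.2(i), we may take $\epsilon=0$. Let $\chi$ be the characteristic function of $h^T\mathbf x$. For fixed $|\omega|\ge1$ and large $p$, its factors are positive, and Lemma 3.1(i)–(ii) gives
$$0\le\chi(\omega)\le\exp\Big[-\sum_j\mathbb E\{1-\cos(\omega h_jx)\}\Big]\le e^{-cD(\omega h)}\le e^{-c|\omega|^\delta}.$$
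By Fourier inversion and Fatou's lemma, the density of $h^T\mathbf x+\kappa Z$ is eventually bounded by a constant depending only on $K$. Write $H(u)=\mathcal H(h^T\mathbf x+uZ)$. Then $H(\kappa)\ge-C$, while
$$H(1)\le\log\pi+\mathbb E\rho(h^T\mathbf x+Z)\le C.$$
So some $u\in\{2^{-N+1},\dots,1/2,1\}$ has $H(u)-H(u/2)\le C/N$.

Apply (3.2) to the nonzero summands $h_jx_j$ together with two independent copies of $uZ/2$. To justify this, first condition each summand on a large interval and add a small Gaussian to it, then pass to the limit. Every sum that appears contains a Cauchy summand, so the entropies converge. The two Cauchy summands add up to a copy of $uZ$, and we obtain
$$\sum_jI(x_j;h^T\mathbf x+uZ)+2\{H(u)-H(u/2)\}\ge\tfrac12.$$
By data processing, replacing $u$ by $\kappa$ can only increase each term of the sum. The sum has at most $s$ nonzero terms, which proves (i).

(ii) As $a\to0$, the probability measures $\rho(u)\,\mathbb P(ax\in du)/d(a)$ converge weakly to a measure $\mu_\alpha$ that depends only on $\alpha$. For $\alpha<2$, its density is proportional to $\rho(u)|u|^{-1-\alpha}$. For $\alpha=2$, it is the point mass at zero. This follows from the description of domains of attraction and Karamata's theorem [4], with Lemma 3.1(iii) giving tightness. Thus
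$$\frac{\mathbb Ek(ax)}{d(a)}\to\int\frac k\rho\,d\mu_\alpha\qquad\text{whenever $k/\rho$ extends to a bounded continuous function}.\tag{A.11}$$

For the law with characteristic function $e^{-|\omega|^\alpha}$, identity (A.1) gives
$$d(a)\sim2\Gamma(\alpha)|a|^\alpha\qquad\text{as }a\to0.\tag{A.12}$$
So for $k(u)=1-\cos\omega u$, the limit in (A.11) is $|\omega|^\alpha/(2\Gamma(\alpha))$. Since $D(h)=1$, it follows that $h^T\mathbf x$ converges in law to $S_1$, for every $P$ of index $\alpha$.

Let $g$ be the density of $S_{1+w}+\kappa Z$, and define $J_\alpha(\kappa,w)=\int(k_g/\rho)\,d\mu_\alpha$. By Lemma 3.2(i) and (A.11), uniformly in $j$,
$$I(x_j;h^T\mathbf x+\epsilon+\kappa Z)=\{J_\alpha(\kappa,w)+o(1)\}\,d(h_j).$$
We have $\max_jd(h_j)\ge1/s$, with equality when $h$ has $s$ equal nonzero entries. This gives both limit statements.

It remains to evaluate $J_\alpha$, which does not depend on $P$. Take $P$ exactly stable, $h$ with $s$ equal nonzero entries, and $\epsilon=S_w$. Then $h^T\mathbf x$ has the law of $S_v$ for some $v\to1$. With $H_\kappa(z)=\mathcal H(S_z+\kappa Z)$,
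$$J_\alpha(\kappa,w)=\lim s\,\{H_\kappa(v+w)-H_\kappa(v+w-v/s)\}.$$
For $z'>0$, the increment $H_\kappa(z+z')-H_\kappa(z)$ is the information that $S_{z+z'}+\kappa Z$ carries about a summand $S_{z'}$. By data processing, it decreases in both $z$ and $\kappa$. So $H_\kappa$ is concave, and its increments are at most those of
$$H_0(z)=\mathcal H(S_1)+\alpha^{-1}\log z.$$
This gives $J_\alpha(\kappa,w)\le1/\{\alpha(1+w)\}$. It also places $J_\alpha(\kappa,w)$ between the one-sided derivatives of $H_\kappa$ at $1+w$. As $\kappa\to0$, we have $H_\kappa\to H_0$ pointwise on $(0,\infty)$. By concavity, both derivatives tend to $H_0'(1+w)=1/\{\alpha(1+w)\}$. $\square$

### A.6. Theorems 3.3 and 3.4

For Theorem 3.3, choose $J$ with $1/(2+\eta)<J<1/2$. Choose $\kappa$ so that the lower bound in Lemma 3.4(i) exceeds $J$. Then there are $C_0$ and $s_0$ such that
$$s\,\mathcal I_\kappa(h,\sigma\epsilon_0)\ge J$$
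whenever $s\ge s_0$, $P$ satisfies Assumption A, and $h\ne0$ is $s$-sparse with $\|h\|_P\ge C_0\sigma$. Otherwise, dividing by $\|h\|_P$ would produce a sequence with noise tending to zero that contradicts Lemma 3.4(i).

Since $(2+\eta)J>1$, condition (3.1) holds for $t_*\ge2C_0\sigma$, with a sufficiently small constant in place of $\eta$. Also $\epsilon/t_*$ is bounded in probability. So Theorem 3.1 applies.

Theorem 3.4(i) follows in the same way from Lemma 3.4(ii), with $w=0$ and $1/(\alpha+\eta)<J<1/\alpha$. For Theorem 3.4(ii), the same lemma gives $n\,\mathcal I_\kappa(h,0)\le(1-\eta/\alpha+o(1))\log p$, so Theorem 3.2 applies. $\square$

### A.7. Corollary 1

Choose $\eta>0$ so small that $w=(1-\eta)^{-\alpha}\sigma^\alpha/r^\alpha$ satisfies $(1+\eta)\,\theta\,(1+w)<1$. If $\|h\|_P\ge(1-\eta)t_*$, then $\epsilon/\|h\|_P$ has the law of $S_{w'}$ for some $w'\le w$. By data processing and Lemma 3.4(ii), uniformly over such $s$-sparse $h$,
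$$\frac nL\,\mathcal I_\kappa(h,\epsilon)\ge\frac\alpha\theta\,J_\alpha(\kappa,w)-o(1).$$
For small $\kappa$, the right side eventually exceeds $1+\eta$. Theorem 3.1 gives $D((\hat\beta-\beta^*)/t_*)\le1$ and $\|\hat\beta-\beta^*\|_\infty=o(t_*)$. By (A.12),
$$\|\hat\beta-\beta^*\|_\alpha^\alpha\le(1+o(1))\,\frac{t_*^\alpha}{2\Gamma(\alpha)}=(1+o(1))\,r^\alpha.\qquad\square$$
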